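# Almost Sure Consensus Beyond the Mean Square Threshold: Four Is the Critical Dimension for Tori With Large Communication Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies $N$ first-order agents which use a constant gain $k>0$ and measure relative states through white noises of intensity $\sigma$ times the relative state. On every connected undirected graph, mean square (m. s.) consensus is lost at $k\sigma^2=1+O(1/N)$. We ask whether a large network can reach almost sure (a. s.) consensus beyond this threshold. On large tori of dimension $d\le4$ with any fixed communication range, it can: a. s. consensus holds for $k\sigma^2\le1+\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $N$, and the rate has the noise-free order. On tori of dimension $d\ge5$ with a sufficiently large fixed range, it cannot: for each fixed $k\sigma^2>1$, the disagreement of a large network grows exponentially with probability one. The same divergence occurs on regular expanders of sufficiently large fixed degree and on regular graphs whose degree tends to infinity. The results hold for both independent and symmetric channel noises.

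**Index Terms.** Multi-agent system; multiplicative noise; almost sure consensus; gain margin; critical dimension.

## I. INTRODUCTION

Fading channels and logarithmic quantizers produce errors that scale with the quantity being measured. Continuous-time consensus under such errors was studied by Li, Wu and Zhang [1] and by Ni and Li [2]. For independent noises of intensity $\sigma$ times the relative state, it was proved in [1] that a connected undirected network reaches m. s. consensus exactly when $0<k\sigma^2<N/(N-1)$. It was also found there that a. s. consensus needs less: two agents agree almost surely for every positive gain. Later work added additive noises, delays, directed graphs and more general dynamics [3]–[5], and Wang and Elia [6] related m. s. instability to heavy tails. For large lattices, Bamieh et al. [7] and Allegra et al. [8] found second-moment limitations governed by the critical dimension two. Crane and Volkov [9] computed exact a. s. thresholds for a different, mean-field model, using its orthogonal invariance.

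These results do not tell us whether the advantage of a. s. over m. s. consensus survives in a large network. The a. s. criterion of [1, Theorem 4.3] is an infimum over all directions of the state. Testing it on a vector with entries of comparable size shows that it certifies a positive gain only if $k\sigma^2\le1+O(1/N)$. For symmetric noises, [1, Corollary 4.2] asserts that every positive gain works, but we will see that this is incorrect. To our knowledge, it has not been determined whether the m. s. threshold marks the failure of typical trajectories of a large network or only the effect of rare ones.

In this note we show that both cases occur.

- On tori of dimension $d\le4$ with any fixed range, including rings and planar periodic grids, the a. s. gain margin exceeds the m. s. margin by an amount that does not vanish as $N\to\infty$.
- On regular graphs, a condition on the heat kernel implies exponential divergence almost surely. It shows that the two margins have the same limit on tori of dimension $d\ge5$ with large fixed range, on expanders of large fixed degree, and whenever the degree tends to infinity.

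The number four comes from a cubic identity. At $k\sigma^2=1$, the sum of $|x_i-x_j|^3$ over the edges is a submartingale. Squared relative states therefore behave like random variables with tail exponent about $3/2$, although the noises are Gaussian.

The closest mathematical precedent is the work of Viveros [10]. He proved that a directed polymer with independent nonnegative weights of tail exponent $\gamma\in(1,2)$ has a weak disorder phase exactly when $\gamma>1+2/d$. For $\gamma=3/2$ this reads $d>4$. We borrow two ideas from that field: fractional moments combined with coarse graining [10], [11], and moments of order between one and two [10], [12]. Equality of a. s. and m. s. growth rates for complex weights on trees goes back to Derrida, Evans and Speer [13]. Those theorems do not apply here, because our transition matrices have dependent entries of both signs and the exponent is generated by the closed loop.

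We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th coordinate vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell^p$ norm. Squares of vectors and inequalities between vectors are entrywise. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. PROBLEM FORMULATION

Each agent obeys $\dot x_i=u_i$, where $u_i$ is $k$ times the sum of its noisy measurements of $x_j-x_i$ over its neighbor set $N_i$. As in [1], the closed loop is the Itô equation

$$dx_i=k\sum_{j\in N_i}(x_j-x_i)\,(dt+\sigma\,dw_{ji}),\qquad i=1,\dots,N,\tag{1}$$

with $k,\sigma>0$ and deterministic $x(0)$. We take $x_i\in\mathbb R$. For vector states and gain matrix $kI$, every coordinate satisfies (1).

**Assumption 2.1.** The graph $\mathcal G$ is simple, undirected, connected and $D$-regular, with $D\ge2$.

**Assumption 2.2.** The $w_{ji}$ are standard Brownian motions, and one of the following holds.

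- **(I)** They are independent over ordered pairs $(j,i)$.
- **(S)** $w_{ji}=w_{ij}$, and different edges carry independent noises.

Let $\mathcal L$ be the Laplacian matrix, and put

$$L=\mathcal L/D,\qquad P=I-L,\qquad \beta=\frac1{k\sigma^2},\qquad \varepsilon=1-\beta .$$

Let $\bar x=N^{-1}\mathbf 1^Tx$ and $\delta=x-\bar x\mathbf 1$. The network reaches *a. s. average-consensus* if for every $x(0)$ there is a random variable $x^*$ with $\mathbb Ex^*=\bar x(0)$ such that $x_i(t)\to x^*$ a.s. for all $i$. Define the a. s. gain margin

$$\kappa_{\rm as}(\mathcal G)=\sup\{\kappa:\ \text{a. s. average-consensus holds whenever }0<k\sigma^2<\kappa\},$$

and define $\kappa_{\rm ms}$ likewise for m. s. convergence. Itô's formula gives

$$\frac d{dt}\mathbb E\|\delta\|^2=-2k\Big(1-\frac{k\sigma^2}{\kappa_{\rm ms}}\Big)\mathbb E[x^T\mathcal Lx],$$

with $\kappa_{\rm ms}=N/(N-1)$ in case (I), as in [1], and $\kappa_{\rm ms}=1$ in case (S).

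A *stencil* is a finite set $\Gamma=-\Gamma\subset\mathbb Z^d\setminus\{0\}$ containing the coordinate vectors. For $M>2\max_{v\in\Gamma}\|v\|_\infty$, the torus $\mathbb T(M,\Gamma)$ has node set $(\mathbb Z/M\mathbb Z)^d$ and neighbor sets $N_i=i+\Gamma$. Thus $N=M^d$ and $D=|\Gamma|$. The stencil of range $r$ is $\Gamma_r=\{v:0<\|v\|_\infty\le r\}$.

We consider two questions. (i) For which networks does $\kappa_{\rm as}-\kappa_{\rm ms}$ stay away from zero as $N\to\infty$? (ii) When does an excessive gain make almost every trajectory diverge?

## III. CONSENSUS BEYOND THE MEAN SQUARE THRESHOLD

**Theorem 3.1.** Suppose that Assumption 2.2 holds. Let $\Gamma$ be a stencil in dimension $d\le4$, and let $\theta\in(3/4,1)$. There are $\varepsilon_0,c_0>0$ and $M_0$, depending only on $\Gamma$ and $\theta$, with the following property. If $M\ge M_0$ and

$$0<k\sigma^2\le1+\varepsilon_0,$$

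then (1) on $\mathbb T(M,\Gamma)$ reaches a. s. average-consensus, $\mathbb E|x_i(t)-x^*|^{2\theta}\to0$, and

$$\limsup_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\le-\frac{c_0k}{M^2}\quad\text{a.s.}\tag{2}$$

**Theorem 3.2.** Suppose that Assumption 2.2 holds, and let $\Gamma$ be a stencil in dimension $d\ge5$. For all sufficiently large $M$, the system (1) on $\mathbb T(M,\Gamma)$ reaches a. s. average-consensus whenever $0<k\sigma^2\le1+N^{-1/2}$.

The proofs are in the Appendix.

**Remark 1.** The noise-free rate $k\lambda_2(\mathcal L)$ has order $kM^{-2}$. By (2), typical trajectories keep this order across the m. s. threshold, where the m. s. rate falls to zero and changes sign.

**Remark 2.** The proof of Theorem 3.1 is a small gain argument on cubes of side $\ell$ and time intervals of length $\ell^2$. Local disagreement generates noise, and noise regenerates disagreement. Measured by a fractional moment, this loop has gain

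$$o\big(G_\ell\,\ell^{(d-4)/3}\big),\qquad G_\ell=\int_0^{\ell^2}(1+u)^{-d/2}du .$$

This tends to zero for $1\le d\le4$. Both $d=1$ and $d=4$ are borderline. They are covered because Lemma A.1 improves the cubic identity to an exponent strictly below three.

## IV. ALMOST SURE DIVERGENCE AND THE CRITICAL DIMENSION

Define

$$\rho(t)=\max_{i,j}\,(Pe^{-tL})_{ij}.$$

This function is nonincreasing, and $\rho(0)=1/D$.

**Theorem 4.1.** For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$, depending only on $\alpha$, with the following property. Suppose that Assumptions 2.1–2.2 hold, $k\sigma^2>1$, and

$$\int_0^{1/\varepsilon}\rho(t)^\alpha dt\le c_\alpha .\tag{3}$$

Then for every initial state with $\delta(0)\ne0$,

$$\liminf_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\ge\frac12Dk(k\sigma^2-1)>0\quad\text{a.s.}\tag{4}$$

The proof is in the Appendix.

**Corollary 4.1.** Suppose that Assumptions 2.1–2.2 hold, and let $\alpha\in(0,1/2)$. Then (4) holds for every $\delta(0)\neq0$ in each of the following cases.

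1. $D\ge D_0(\alpha)$ and $k\sigma^2\ge1+C(\alpha)D^{-\alpha}$.
2. $\lambda_2(L)\ge g>0$, $D\ge D_0(\alpha,g)$ and $k\sigma^2\ge1+C(\alpha)N^{-\alpha}$.
3. $\mathcal G=\mathbb T(M,\Gamma_r)$ with $d\ge5$, $\alpha>2/d$ and $r\ge r_0(\alpha,d)$, and $k\sigma^2\ge1+C(\alpha,d)N^{-\alpha}$.

**Proof.** Note that $1/\varepsilon=1+1/(k\sigma^2-1)$. Case 1 follows from $\rho\le1/D$.

In case 2, the entries of $e^{-tL}$ are at most $N^{-1}+e^{-gt}$.

In case 3, the eigenvalues of $L$ are

$$\lambda(\xi)=\frac1{2D}\sum_{v\in\Gamma_r}|1-e^{\mathrm i\xi\cdot v}|^2,\qquad \xi\in\tfrac{2\pi}M\mathbb Z^d\cap(-\pi,\pi]^d .$$

For each coordinate $a$, the cube $\Gamma_r\cup\{0\}$ contains at least $2D/3$ pairs $(v,v+e_a)$. Summing the inequality

$$|1-e^{\mathrm i\xi_a}|^2\le2|1-e^{\mathrm i\xi\cdot v}|^2+2|1-e^{\mathrm i\xi\cdot(v+e_a)}|^2$$

over these pairs gives $\lambda(\xi)\ge|1-e^{\mathrm i\xi_a}|^2/12$. Hence $\lambda(\xi)\ge c_d\|\xi\|^2$ uniformly in $r$, and the entries of $e^{-tL}$ are at most $C_d(N^{-1}+t^{-d/2})$.

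With $f(t)=e^{-gt}$ in case 2 and $f(t)=C_dt^{-d/2}$ in case 3, we obtain

$$\int_0^{1/\varepsilon}\rho^\alpha dt\le\int_0^\infty\min\{D^{-1},f(t)\}^\alpha dt+\frac{CN^{-\alpha}}{\varepsilon}.$$

The first term tends to zero as $D\to\infty$ by dominated convergence; in case 3 this uses $\alpha d/2>1$. Since $N>D$, the second is at most $c_\alpha/2$ when $D$ and the constant in the gain condition are large. ∎

**Theorem 4.2 (Critical dimension).** Suppose that Assumption 2.2 holds, and let $\mathcal G=\mathbb T(M,\Gamma_r)$ with $d$ and $r$ fixed.

1. If $d\le4$, then $\liminf_{M\to\infty}(\kappa_{\rm as}-\kappa_{\rm ms})>0$ for every $r\geq1$.
2. If $d\ge5$, $\alpha\in(2/d,1/2)$ and $r\ge r_0(\alpha,d)$, then for all large $M$,
$$1+N^{-1/2}\le\kappa_{\rm as}\le1+C(\alpha,d)N^{-\alpha}.$$

In particular, for all sufficiently large $r$, the two margins have the same limit if and only if $d\ge5$.

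**Proof.** Combine Theorems 3.1 and 3.2, case 3 of Corollary 4.1, and $\kappa_{\rm ms}\to1$. ∎

**Remark 3.** It is stated in [1, Corollary 4.2] that, in case (S), every positive gain gives a. s. consensus on every connected graph. By Corollary 4.1, a large complete graph with $k\sigma^2=2$ is a counterexample. The argument in [1] writes the solution as a matrix exponential, which presupposes commuting coefficient matrices. The matrices of two edges with a common node do not commute. The m. s. threshold of [1] is unaffected.

## V. CONCLUDING REMARKS

The m. s. gain margin of (1) ignores the topology, but the a. s. margin does not. Large tori of dimension at most four have a nonvanishing interval of gains in which the second moment diverges while almost every trajectory converges exponentially. This interval shrinks to a point on tori of higher dimension with large range, and on regular expanders of large degree.

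We have not computed the best $\varepsilon_0$, and we do not decide whether the gap closes for short stencils in dimension $d\ge5$. Irregular graphs and nonlinear noise intensities also remain to be studied.

## APPENDIX

Throughout the Appendix, time is multiplied by $k^2\sigma^2D$. Then (1) becomes

$$dx=-\beta Lx\,dt+\sum_\nu B_\nu x\,dw_\nu,\tag{A.1}$$

with independent Brownian motions $w_\nu$. In case (I), $\nu$ runs over ordered pairs of neighbors and $B_{ij}x=D^{-1/2}(x_j-x_i)e_i$. In case (S), it runs over edges and $B_{ij}x=D^{-1/2}(x_j-x_i)(e_i-e_j)$.

Let $\mathscr A$ be the generator of (A.1), and put

$$S_t=e^{-\beta tL},\qquad q_i(x)=\frac1D\sum_{j\in N_i}(x_j-x_i)^2,\qquad \Sigma_x(v)=\sum_\nu(v^TB_\nu x)^2 .$$

In both cases, and for every matrix $A$ with $N$ columns,

$$\Sigma_x(e_i)=q_i,\qquad\sum_\nu\|B_\nu x\|^2=\sum_iq_i=2x^TLx,\qquad q\le2x^2+2P(x^2),\tag{A.2}$$

$$\sum_\nu\|AB_\nu x\|^2\le2\sum_jq_j(x)\|Ae_j\|^2 .\tag{A.3}$$

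Since $2x_i(Lx)_i=q_i+(L(x^2))_i$, we also have

$$\mathscr A(x^2)=-\beta L(x^2)+\varepsilon q .\tag{A.4}$$

The dynamics and $q$ are invariant under adding a constant to all states.

All moments of solutions are finite on bounded time intervals. We use the Burkholder–Davis–Gundy (BDG) inequality [14, Theorem 1.7.3] in the following form. For a vector Itô integral $X$ and $s>0$, the quantities $\mathbb E\sup_{u\le t}\|X_u\|^s$ and $\mathbb E\langle X\rangle_t^{s/2}$ are comparable, with constants depending only on $s$. Here $\langle X\rangle$ is the sum of the quadratic variations of the coordinates.

**Lemma A.1.** Under Assumptions 2.1–2.2, there are $p\in(2,3)$ and $\eta,c,C>0$, depending only on $D$, with the following property. Let $|\varepsilon|\le\eta$, and let $\omega_i>0$ satisfy $|\omega_j-\omega_i|\le\eta\omega_i$ for $j\in N_i$. Put $W=\sum_i\omega_iq_i^{p/2}$. Then there is a $C^2$ function $F$ such that

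$$0\le F\le CW,\qquad \mathscr AF\ge cW .$$

**Proof.** All constants below are uniform in $p\in[5/2,3]$ and $\eta\le1/2$. A *wedge* is an ordered triple $(i,j,l)$ with $j,l\in N_i$ and $j\ne l$. For a wedge write

$$a=x_j-x_i,\qquad b=x_l-x_i,\qquad\Delta=|a|+|b| .$$

As $D\ge2$, the sum of $\omega_i\Delta^p$ over all wedges is comparable to $W$. Define

$$\mathcal O=\{(a,b):|a-b|>2|a+b|\},\qquad U=\sum_{\text{wedges}}\omega_i\Delta^p\,1_{\mathcal O}(a,b).$$

On $\mathcal O$ we have $ab<0$ and $1/3<|a/b|<3$.

*Step 1: the cubic identity.* Let

$$F_1=\sum_i\omega_i\sum_{j\in N_i}|x_j-x_i|^p,\qquad h_p(a,b)=|a|^{p-2}\Big(\frac{p-1}2b^2-ab\Big).$$

The variance rate of $x_j-x_i$ is $q_i+q_j$ in case (I), and is at least this in case (S). So for $\beta=1$,

$$\mathscr A|x_j-x_i|^p\ge\frac pD\Big[(p-3)|x_j-x_i|^p+\sum_{l\in N_i\setminus\{j\}}h_p(x_j-x_i,x_l-x_i)+\sum_{l\in N_j\setminus\{i\}}h_p(x_i-x_j,x_l-x_j)\Big].$$

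Multiply by $\omega_i+\omega_j$ and sum over the edges. Replacing $\omega_i+\omega_j$ by $2\omega_i$ in the wedge $(i,j,l)$ costs at most $C\eta W$. So does changing $\beta$ from $1$ to $1-\varepsilon$. Therefore

$$\mathscr AF_1\ge\frac pD\sum_{\text{wedges}}\omega_i\,[h_p(a,b)+h_p(b,a)]-C(3-p+\eta)W .$$

Direct calculation gives

$$h_3(a,b)+h_3(b,a)=2|ab|\,(|a|+|b|)\,1_{\{ab<0\}} .$$

Also, $h_p$ is homogeneous of degree $p$ and tends to $h_3$ uniformly on $\{\Delta=1\}$ as $p\to3$. Hence

$$\mathscr AF_1\ge cU-o(1)W\qquad\text{as }(p,\eta)\to(3,0).\tag{A.5}$$

*Step 2: a correction outside $\mathcal O$.* Put $\zeta=(a-b)/(a+b)$ and $\psi=|a+b|^p\phi(\zeta)$, with $\psi=0$ when $a+b=0$. Here $\phi\ge0$ is smooth, has compact support, and equals $e^{\Lambda\zeta}$ on $[-3,3]$. The constant $\Lambda$ is chosen below. The function $\psi$ is smooth off the origin and homogeneous of degree $p>2$, so it is $C^2$.

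Suppose that $(a,b)\notin\mathcal O$ and $\Delta>0$, so that $|\zeta|\le2$. Along any fixed direction, $a$ and $b$ are affine and $\zeta''=-2\zeta'(a+b)'/(a+b)$. It follows that

$$\frac{\psi''}\psi=\frac{p-1}p\Big(\frac{\psi'}\psi\Big)^2+\frac{\Lambda^2}p(\zeta')^2 .$$

With $v=\nabla_x\log\psi$, this gives

$$\frac{\mathscr A\psi}\psi=-\beta v^TLx+\frac{p-1}{2p}\Sigma_x(v)+\frac{\Lambda^2}{2p}\Sigma_x(\nabla_x\zeta).$$

The vector $v$ is supported on three nodes, so the Cauchy–Schwarz inequality gives $|v^TLx|\le\sqrt{3\Sigma_x(v)}$ in both noise models. The first two terms thus have a lower bound independent of $\Lambda$.

The derivatives of $\zeta$ in $x_i,x_j,x_l$ are $2(a-b)$, $2b$ and $-2a$, each divided by $(a+b)^2$. Keeping only the noises on the two edges of the wedge, we get

$$\frac{D(a+b)^4}4\,\Sigma_x(\nabla_x\zeta)\ge\begin{cases}2a^2b^2+(a-b)^2(a^2+b^2)&\text{in case (I)},\\ a^2(a-2b)^2+b^2(b-2a)^2&\text{in case (S)}.\end{cases}$$

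Both quartic forms vanish only at the origin, so $\Sigma_x(\nabla_x\zeta)\ge c$. We can therefore fix $\Lambda=\Lambda(D)$ such that $\mathscr A\psi\ge\psi\ge c\Delta^p$ outside $\mathcal O$.

On $\mathcal O$, homogeneity and Young's inequality give, for every $\upsilon>0$,

$$|\mathscr A\psi|\le C\Delta^{p-2}(q_i+q_j+q_l)\le\upsilon\,(q_i^{p/2}+q_j^{p/2}+q_l^{p/2})+C_\upsilon\Delta^p .$$

Let $F_2=\sum_{\text{wedges}}\omega_i\psi$. Summing, and fixing $\upsilon$ small, we obtain

$$\mathscr AF_2\ge cW-CU .\tag{A.6}$$

Take $F=F_2+C_1F_1$, with $C_1$ so large that (A.5) absorbs the term $-CU$ in (A.6). Then take $p<3$ close to $3$ and $\eta$ small. ∎

In the next lemma and the following proof, $|i-j|$ is the $\ell^1$ distance on the torus.

**Lemma A.2.** On $\mathbb T(M,\Gamma)$ with $\beta\in[1/2,2]$, we have $S_u(i,j)\le C(1+u)^{-d/2}$ for $u\le M^2$. For $u\ge1$ and $|i-i'|=1$,

$$|S_u(i,j)-S_u(i',j)|\le Cu^{-(d+1)/2}\,e^{-|i-j|/\sqrt u}\,e^{-cu/M^2}.$$

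The constants depend only on $\Gamma$.

**Proof.** The first bound is trivial for $u\le1$. For $u\ge1$, the kernel on $\mathbb Z^d$ at displacement $n$ is

$$(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{\mathrm i\xi\cdot n-\beta u\lambda(\xi)}d\xi,\qquad\lambda(\xi)=1-\frac1D\sum_{v\in\Gamma}\cos(\xi\cdot v).$$

Shift the contour to $\xi+\mathrm ih$, where $h_a=\operatorname{sgn}(n_a)/\sqrt u$. Since $\operatorname{Re}\lambda(\xi+\mathrm ih)\ge c\|\xi\|^2-C/u$, the kernel is at most $Cu^{-d/2}e^{-\|n\|_1/\sqrt u}$. A unit difference in $n$ inserts a factor bounded by $C(\|\xi\|+u^{-1/2})$, which gains $u^{-1/2}$. Summing over periodic images proves both claims for $u\le M^2$.

For $u>M^2$, the Fourier series on the torus bounds the difference by

$$M^{-d}\sum_{\xi\ne0}\|\xi\|e^{-cu\|\xi\|^2}\le CM^{-d-1}e^{-c'u/M^2}.$$

This implies the claim, because $|i-j|\le d\sqrt u$. ∎

### Proof of Theorems 3.1 and 3.2

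Fix $\theta\in(3/4,1)$. Take $p$ from Lemma A.1 and put $\gamma=p/2<3/2$. Unless stated otherwise, constants depend only on $\Gamma$ and $\theta$. Choose a length $\ell$, a time $T$ and a weight $\chi$ as follows.

- If $d\le4$, let $\ell$ be a large constant, $M\ge\ell$, $T=\ell^2$, and $\chi(i)=\sum_{n\in\mathbb Z^d}e^{-\|i+Mn\|_1/\ell}$.
- If $d\ge5$, let $\ell=M$ be large, $T=N^{1/2}$, and $\chi\equiv1$.

In both cases $T\ge\ell^2$, and for neighbors $i,j$,

$$e^{-|i|/\ell}\le\chi(i)\le Ce^{-|i|/\ell},\qquad|\chi(i)-\chi(j)|\le\frac C\ell\chi(i),\qquad-L\chi\le\frac CT\chi .\tag{A.7}$$

For the last bound, note that $e^{-\|i\|_1/\ell}$ is the minimum of the functions $e^{-s\cdot i/\ell}$ over $s\in\{\pm1\}^d$. Each of these is an eigenfunction of $P$ on $\mathbb Z^d$ with eigenvalue at most $1+C\ell^{-2}$.

We prove consensus whenever $\varepsilon\le1/T$, which covers $k\sigma^2\le1+1/T$.

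If $\varepsilon<-1/T$, then $\mathscr A\|\delta\|^2\le-2|\varepsilon|\lambda_2(L)\|\delta\|^2$. So $\delta$ decays exponentially in m. s. and, by supermartingale convergence, almost surely. The martingale $\bar x$ is then bounded in $L^2$ and converges. In the original time, the rate is at least $k(1-k\sigma^2)\lambda_2(\mathcal L)\ge ckM^{-2}/(1+T)$, as required.

From now on let $|\varepsilon|\le1/T$. For each node $z$, put $\chi_z(i)=\chi(i-z)$ and

$$E_z(x)=\min_{m\in\mathbb R}\sum_i\chi_z(i)(x_i-m)^2 .$$

This is a nonnegative quadratic form. With $I_n=[nT,(n+1)T]$, define

$$Q_{z,n}=\int_{I_n}\sum_{|i-z|\le\ell}q_i(x(t))\,dt,\qquad\mathcal Q_n=\sum_z\mathbb EQ_{z,n}^\theta,\qquad\mathcal E_n=\frac1T\int_{I_n}\sum_z\mathbb EE_z(x(t))^\theta dt .$$

*Step 1: from disagreement to noise.* By (A.2) and (A.7), $\sum_i\chi_z(i)q_i\le CE_z$. Freezing $m$ at its minimizing value gives a function that touches $E_z$ from above. Hence (A.4) and (A.7) yield

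$$\mathscr AE_z\le\frac CTE_z .$$

Condition on the state at a time $t_0\in I_{n-1}$, and write $E=E_z(x(t_0))$. For $R>E$, let $\tau$ be the first time after $t_0$ at which $E_z$ reaches $R$, truncated at $t_0+2T$. Then $\mathbb EE_z(x(\tau))\le CE$, and so

$$\mathbb P\Big(\sup_{[t_0,t_0+2T]}E_z\ge R\Big)\le CE/R .\tag{A.8}$$

For large $\ell$, Lemma A.1 applies with $\omega=\chi_z^\gamma$. It gives $F\le C\sum_i(\chi_z(i)q_i)^\gamma\le CE_z^\gamma$. By Dynkin's formula,

$$\mathbb E\int_{t_0}^\tau W\,dt\le C\,\mathbb EE_z(x(\tau))^\gamma\le CR^{\gamma-1}E .$$

We now use Lenglart's stopping argument [15]. Let $J=(\int_{t_0}^{t_0+2T}Wdt)^{1/\gamma}$. Markov's inequality and (A.8) give $\mathbb P(J>R)\le CE/R$. As $\theta<1$, this implies $\mathbb EJ^\theta\le CE^\theta$.

Hölder's inequality gives $Q_{z,n}\le C(\ell^dT)^{1-1/\gamma}J$. Taking expectations, averaging over $t_0$ and summing over $z$, we find

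$$\mathcal Q_n\le C(\ell^dT)^{\theta(1-1/\gamma)}\,\mathcal E_{n-1},\qquad n\ge1 .\tag{A.9}$$

*Step 2: from noise to disagreement.* We first show that

$$E_z(S_ue_j)\le C\varphi(u)\exp\Big(-\frac{|z-j|}{2\max\{\ell,\sqrt u\}}\Big),\qquad\varphi(u)=\begin{cases}(1+u)^{-d/2},&u\le\ell^2,\\ \ell^{d+2}u^{-d-1}e^{-cu/M^2},&u>\ell^2 .\end{cases}\tag{A.10}$$

For $u\le\ell^2$, take $m=0$ in the definition of $E_z$. Use Lemma A.2 together with $S_u\chi_z\le C\chi_z$, which follows from (A.7).

For $u>\ell^2$, take $m=S_u(z,j)$. Summing the difference bound of Lemma A.2 along a shortest path gives

$$|S_u(i,j)-m|\le C|i-z|\,u^{-(d+1)/2}\,e^{-cu/M^2}\,e^{-|z-j|/(4\sqrt u)}\,e^{|i-z|/(4\ell)} .$$

Squaring and summing against $\chi_z$ proves (A.10).

Next, variation of constants gives $x(t)=S_tx(0)+\sum_\nu\int_0^tS_{t-s}B_\nu x(s)\,dw_\nu(s)$. By BDG and (A.3),

$$\mathbb EE_z(x(t))^\theta\le CE_z(S_tx(0))^\theta+C\,\mathbb E\Big(\int_0^t\sum_jE_z(S_{t-s}e_j)\,q_j(x(s))\,ds\Big)^\theta .\tag{A.11}$$

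Put $\mu=\ell^2/M^2\le1$. Recall $G_\ell$ from Remark 2, and note that $G_\ell\ge c\ell^{2-d}$. For $s\in I_{n-h}$ with $0\le h\le n$, (A.10) and $T\ge\ell^2$ give

$$\int_{t\in I_n,\ t\ge s}E_z(S_{t-s}e_j)\,dt\le CG_\ell\,(1+h)^{-d-1}e^{-c\mu h}\exp\Big(-\frac{|z-j|}{2\ell\sqrt{1+h}}\Big).$$

For $d\ge5$ the last factor is bounded below, so it may be included freely.

Let $Y$ be a maximal set of nodes with mutual distances greater than $\ell$. The balls of radius $\ell$ centered at $z+Y$ cover the torus, and

$$\sum_{y\in Y}\exp\Big(-\frac{\theta|y|}{2\ell\sqrt{1+h}}\Big)\le C(1+h)^{d/2}.$$

Average (A.11) over $t\in I_n$, and use concavity to move the average inside the power $\theta$. The second term is then at most

$$C\,\mathbb E\Big(\frac{G_\ell}T\sum_{h=0}^n\sum_{y\in Y}(1+h)^{-d-1}e^{-c\mu h}\,e^{-|y|/(2\ell\sqrt{1+h})}\,Q_{z+y,n-h}\Big)^\theta .$$

Use the subadditivity of $t\mapsto t^\theta$ and sum over $z$. This gives

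$$\mathcal E_n\le C_0e^{-c\mu n}+C\Big(\frac{G_\ell}T\Big)^\theta\sum_{h=0}^n(1+h)^{d/2-\theta(d+1)}e^{-c\mu h}\,\mathcal Q_{n-h}.\tag{A.12}$$

Here $C_0$ may depend on $M$, $\ell$ and $x(0)$. Since $\theta>3/4$, the powers of $1+h$ are summable for every $d\ge1$.

*Step 3: closing the loop.* Let

$$\Pi=G_\ell\,T^{-1}(\ell^dT)^{1-1/\gamma}.$$

The quantity $G_\ell T^{-1}(\ell^dT)^{1/3}$ equals $G_\ell\,\ell^{(d-4)/3}$ for $d\le4$ and equals $G_\ell$ for $d\ge5$. It is bounded in both cases, since $G_\ell$ has order $\ell$ for $d=1$, order $\log\ell$ for $d=2$, and order $1$ for $d\ge3$. As $1-1/\gamma<1/3$, we have $\Pi\to0$ when $\ell\to\infty$.

Multiply (A.12) by $e^{c\mu n/2}$, sum over $n\le n_0$, and use (A.9) and $\mathcal Q_0<\infty$. We obtain

$$\sum_{n\le n_0}e^{c\mu n/2}\mathcal E_n\le C_0'+C\,\Pi^\theta\sum_{n\le n_0}e^{c\mu n/2}\mathcal E_n ,$$

where $C_0'$ does not depend on $n_0$. Take $\ell$ so large that $C\Pi^\theta\le1/2$. For $d\le4$ this choice does not depend on $M$. Then $\sum_ne^{c\mu n/2}\mathcal E_n<\infty$, and $\sum_n\mathcal Q_n<\infty$ by (A.9).

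On a fixed torus, $E_z$ is comparable to $\|\delta\|^2$. So (A.8) gives

$$\sum_ne^{c\mu n/2}\,\mathbb E\sup_{I_n}\|\delta\|^{2\theta}<\infty .$$

Thus $\delta\to0$ in $L^{2\theta}$, and almost surely at exponential rate at least $c\mu/T$. For $d\le4$ this rate is $cM^{-2}$. Returning to the original time gives (2), because $k^2\sigma^2D\ge k$.

Finally, $\bar x$ is a martingale with $\mathbb E\langle\bar x\rangle_\infty^\theta\le C\sum_n\mathcal Q_n<\infty$. By BDG it converges almost surely and in $L^{2\theta}$. As $2\theta>1$, its limit has mean $\bar x(0)$. ∎

### Proof of Theorem 4.1

Put $\gamma=1+\alpha$ and $p=2\gamma\in(2,3)$. Let $K\ge1$ be a constant, to be fixed in Step 4. The constants $c$ and $C$ depend only on $\alpha$; in particular they do not depend on $K$. Define

$$T=\lceil K/\varepsilon\rceil\le2K/\varepsilon,\qquad\Theta=\sum_{n=0}^T\rho(\beta n)^\alpha .$$

Let $\mathcal I$ be the integral in (3). Since $\rho(t)\ge e^{-t}\rho(0)$, we have $\rho(0)^\alpha\le e\mathcal I$. If $\beta<1/2$, then $T\le4K$ and $\Theta\le5eK\mathcal I$. If $\beta\ge1/2$, monotonicity gives $\Theta\le(e+2K)\mathcal I$. By the choice of $c_\alpha$, we may therefore assume that $\Theta$ is as small as we wish in terms of $K$ and $\alpha$.

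The process $\tilde x=e^{-\varepsilon t}x$ satisfies

$$d\tilde x=-(I-\beta P)\tilde x\,dt+\sum_\nu B_\nu\tilde x\,dw_\nu .\tag{A.13}$$

Let $\tilde{\mathscr A}$ be its generator, and write $y=\tilde x^2$ and $q=q(\tilde x)$.

*Step 1: a point disturbance spreads out.* Suppose that $\tilde x(0)$ is a coordinate vector. Put

$$a(t)=\mathbb E\|y(t)\|_\gamma^\gamma,\qquad b(t)=\mathbb E\|Py(t)\|_\gamma^\gamma\le a(t),\qquad\mathcal S=\int_0^Ta(t)\,dt .$$

We show that $\mathcal S\le C$.

We have $q_i=y_i-2\tilde x_i(P\tilde x)_i+(Py)_i$ and $(P\tilde x)_i^2\le(Py)_i$. Since $p<3$, Young's inequality gives

$$\tilde{\mathscr A}|\tilde x_i|^p=p|\tilde x_i|^{p-2}\Big[-y_i+\beta\tilde x_i(P\tilde x)_i+\frac{p-1}2q_i\Big]\le-c\,y_i^\gamma+C(Py)_i^\gamma .$$

Hence $a'\le-ca+Cb\le Ca$. It follows that

$$\mathcal S\le C+C\int_0^Tb\,dt,\qquad\sup_{[l,l+1]}a\le Ca(l),\qquad\sum_{l=0}^{T-1}a(l)\le C(1+\mathcal S).\tag{A.14}$$

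By (A.4),

$$dy=[-\beta Ly+\varepsilon(q-2y)]\,dt+dm,\tag{A.15}$$

where $m$ is a vector martingale. By (A.3), $d\langle v^Tm\rangle\le2\sum_jv_j^2\,d\langle m_j\rangle$ for every vector $v$. Let $\mathsf K_t=PS_t$, which is doubly stochastic. As $q-2y\le2Py$,

$$0\le Py(t)\le\mathsf K_ty(0)+2\varepsilon\int_0^t\mathsf K_{t-s}Py(s)\,ds+\Xi(t),\qquad\Xi(t)=\int_0^t\mathsf K_{t-s}\,dm(s).\tag{A.16}$$

Each column of $\mathsf K_t$ satisfies $\|\mathsf K_te_j\|_\gamma^\gamma\le\rho(\beta t)^\alpha$.

Let $t\in[n,n+1]$ and $s\in[l,l+1]$ with $s\le t$ and $l\le n$. Since $S_u\ge e^{-u}I$ entrywise, we have $\mathsf K_{t-s}\le e^2\mathsf K_{n-l+1}$ entrywise. Apply BDG to each coordinate of $\Xi(t)$, and use $\gamma/2<1$. This gives

$$\mathbb E\|\Xi(t)\|_\gamma^\gamma\le C\sum_{l=0}^n\rho(\beta(n-l+1))^\alpha\sum_j\mathbb E\big(\langle m_j\rangle_{l+1}-\langle m_j\rangle_l\big)^{\gamma/2}.$$

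By BDG and Doob's inequality, the inner sum is at most $C\,\mathbb E\|m(l+1)-m(l)\|_\gamma^\gamma$. The drift in (A.15) has $\ell^\gamma$ norm at most $C\|y\|_\gamma$, so (A.14) bounds this by $Ca(l)$. Consequently

$$\int_0^T\big(\|\mathsf K_ty(0)\|_\gamma^\gamma+\mathbb E\|\Xi(t)\|_\gamma^\gamma\big)dt\le C\Theta(1+\mathcal S).$$

Take the norm $(\mathbb E\|\cdot\|_\gamma^\gamma)^{1/\gamma}$ in (A.16), and apply Gronwall's inequality to $b^{1/\gamma}$. This costs a factor $e^{2\varepsilon T}\le e^{4K}$ in $L^\gamma[0,T]$. So

$$\int_0^Tb\,dt\le Ce^{6K}\Theta(1+\mathcal S).$$

For small $\Theta$, (A.14) now gives $\mathcal S\le C$.

*Step 2: a quadratic form that is nearly a martingale.* Put

$$G=P(I-\beta P)^{-1}=\int_0^\infty e^{-\varepsilon t}\mathsf K_t\,dt,\qquad H=L(I-\beta P)^{-1}=I-\varepsilon G,\qquad V(x)=x^THx .$$

As quadratic forms, $L/2\le H\le2I$, and $H\mathbf 1=0$. The matrix $\varepsilon G$ is doubly stochastic, so $\|Hx\|_p\le2\|x\|_p$. Since $\rho$ is nonincreasing and $\varepsilon T\ge1$, the entries of $G$ lie in $[0,2\Theta]$.

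By (A.2), $\tilde{\mathscr A}V=-\varepsilon\sum_\nu(B_\nu\tilde x)^TG(B_\nu\tilde x)$. Each $B_\nu\tilde x$ has at most two nonzero entries, and $\sum_iq_i\le4V$. Therefore, if $32K\Theta\le1$,

$$|\tilde{\mathscr A}V|\le16\varepsilon\Theta V\le V/T .\tag{A.17}$$

Next, $(H\tilde x)_i^2\le2V$ and $q_i\le4V$. Together with (A.3), these give

$$V^{\gamma-2}\,\Sigma_{\tilde x}(H\tilde x)\le C\sum_i\big((H\tilde x)_i^2q_i\big)^{\gamma/2}\le C\big(\|H\tilde x\|_p^p+\|q\|_\gamma^\gamma\big)\le C\|y\|_\gamma^\gamma .$$

Thus $\tilde{\mathscr A}V^\gamma\le\gamma V^\gamma/T+C\|y\|_\gamma^\gamma$. Let $\Phi_t$ be the fundamental matrix of (A.13). Step 1 and Gronwall's inequality yield

$$\mathbb EV(\Phi_te_j)^\gamma\le C\qquad\text{for all }j\text{ and }t\le T.\tag{A.18}$$

*Step 3: arbitrary initial states.* Let $\Psi_0=I$ and

$$d\Psi=-\Psi(I-\beta P)\,dt+\sum_\nu\Psi B_\nu\,dw_\nu .$$

For fixed $t$, the matrices $\Psi_t$ and $\Phi_t$ have the same law. Indeed, their Euler approximations are products of the same independent, identically distributed factors in opposite orders.

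Put $R_t=e^{-t(I-\beta P)}$. Itô's formula for $s\mapsto\Psi_sR_{T-s}v$ gives

$$\Psi_Tv=R_Tv+\sum_\nu\int_0^T\Psi_sB_\nu R_{T-s}v\,dw_\nu(s).$$

Multiply by $H^{1/2}$, and apply BDG, (A.3), Minkowski's inequality and (A.18). We get

$$\big(\mathbb EV(\Psi_Tv)^\gamma\big)^{1/\gamma}\le2V(R_Tv)+C\int_0^T\sum_jq_j(R_sv)\,ds .$$

Since $\frac d{ds}V(R_sv)=-\sum_jq_j(R_sv)$, the right side is at most $CV(v)$. Hence

$$\mathbb EV(\Phi_Tv)^\gamma\le C\,V(v)^\gamma\qquad\text{for all }v.\tag{A.19}$$

*Step 4: almost sure growth.* Let $\delta(0)\ne0$. Put $Z_t=V(\tilde x(t))/V(\tilde x(0))$ and $\tau=\inf\{t:Z_t=e^{-3}\}$. By (A.17), $e^{t/T}Z_t$ is a submartingale. Optional stopping, Hölder's inequality and (A.19) give

$$e^{-1}\le\mathbb EZ_{\tau\wedge T}\le e^{-3}+C\,\mathbb P(\tau>T)^{1-1/\gamma}.$$

So $\mathbb P(\tau>T)\ge c_1$, where $c_1\in(0,1)$ depends only on $\alpha$. We now fix $K=3/c_1$, and then choose $c_\alpha$ to meet the smallness requirements on $\Theta$.

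This bound holds for every initial state outside consensus. Let $X_0=-\min_{t\le T}\log Z_t$. Continuity and the strong Markov property give $\mathbb P(X_0\ge3n)\le(1-c_1)^n$. Hence $\mathbb EX_0\le K$ and $\mathbb EX_0^2\le C$.

Define $X_n$ in the same way on $[nT,(n+1)T]$, normalizing $V$ at time $nT$. The same bounds hold conditionally on the past. The strong law for martingale differences gives

$$\limsup_{n\to\infty}\frac1n\sum_{l\le n}X_l\le K\le\varepsilon T\quad\text{a.s.}$$

For $t\in[nT,(n+1)T]$,

$$\log V(x(t))\ge\log V(x(0))+2\varepsilon t-\sum_{l\le n}X_l .$$

As $V(x)\le2\|\delta\|^2$, we conclude that $\liminf_{t\to\infty}t^{-1}\log\|\delta(t)\|\ge\varepsilon/2$ a.s. Multiplying by $k^2\sigma^2D$ to return to the original time gives (4). ∎
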